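# Sharp Class Boundaries Are the Most Nearly Bandlimited Labelings of a Gaussian Similarity Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling theoretic approach to semi-supervised learning favors labelings with little energy at high graph frequencies. For the indicator of a fixed class, the iterated Laplacian energy is known to converge to a weighted area of the class boundary. We ask whether relabeling a vanishing fraction of the nodes can make the indicator more nearly bandlimited. On Gaussian similarity graphs it cannot: to leading order, the true labels have the least energy above every cutoff much larger than the squared kernel width. This gives an explicit variational limit for every monotone spectral filter, including every power of the Laplacian, and shows that the resulting classifiers are consistent. The degrees need only grow faster than $\log n$. The answer depends on the kernel. On $r$-neighborhood graphs, suitable label noise near the boundary lowers the energy of order $m$ by a factor exponential in $m$.

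## I. Introduction

Graph-based semi-supervised learning joins similar data points by heavy edges and looks for a labeling that is smooth on the resulting graph. In the sampling theoretic approach, smooth means nearly bandlimited: the label vector $\mathbf f$ should have little energy on the eigenvectors of the Laplacian $\mathbf L$ with large eigenvalues [1], [2].

Anis, El Gamal, Avestimehr and Ortega [1] gave this criterion a geometric meaning through the bandwidth estimate $\omega_m(\mathbf f)=(\mathbf f^T\mathbf L^m\mathbf f/\mathbf f^T\mathbf f)^{1/m}$. For the indicator of a fixed class $S$ and data density $p$, they identified the rescaled limit of $\mathbf f^T\mathbf L^m\mathbf f$ as a multiple of $\int_{\partial S}p^{m+1}$. They noted that a limit for one fixed class does not describe an algorithm that optimizes over labelings.

Such an algorithm may flip labels near the boundary, in stripes or at random. This leaves the class unchanged in the limit but, like halftoning, reshapes its spectrum. Flipping cannot reduce the graph cut ($m=1$) to leading order [3]. Higher powers and spectral projections, however, have off-diagonal entries of both signs, so they reward some disagreements between nodes. This raises three questions:

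- Can such relabeling reduce the high-frequency energy of a class indicator?
- Which geometric problem does the labeling of least energy solve?
- Do the answers depend on the kernel?

Our contributions are the following.

- *Optimality of the true labels.* We prove a lower bound for all labelings and all monotone filters. On Gaussian graphs the true labels attain it.
- *Consistency.* Minimizers converge to solutions of an explicit weighted perimeter problem.
- *Dependence on the kernel.* If the Fourier transform of the kernel is negative somewhere, the true labels are exponentially far from optimal for large $m$.

Section II fixes the setting and Section III reviews earlier work. Section IV states the results, Section V proves them, and Section VI discusses what remains open. An extremal inequality for bandlimited functions is proved in the Appendix.

## II. Preliminaries

### A. Data model

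Let $X_1,X_2,\dots$ be independent with a bounded Lipschitz density $p$ on $\mathbb R^d$, $d\ge1$. Such a density tends to zero at infinity.

For a set $S$ of locally finite perimeter, $\partial S$ is its reduced boundary, $\nu$ its normal, and $\int_{\partial S}$ the surface integral. For bounded $\gamma\ge0$ put
$$\gamma^*(x)=\sup_y\gamma(y)(1+|x-y|)^{-d},\qquad \mathcal P(\gamma)=\int_{\partial S}\gamma^* .$$
We call $S$ *admissible* if $\mathcal P(p)<\infty$. Bounded sets of finite perimeter are admissible, and so are half-spaces when $p$ is a Gaussian mixture.

A *labeling* is a vector in $\{0,1\}^n$. The true labeling of $S$ is $\mathbf 1_S=(1_S(X_i))_{i\le n}$. For $u:\mathbb R^d\to[0,1]$, we write $\mathbf f_n\to u$ if
$$\frac1n\sum_i f_{n,i}\,g(X_i)\to\int gup\quad\text{for all bounded continuous }g.$$
Changing $o(n)$ labels does not affect the limit. Almost surely the empirical measures converge weakly, and then every sequence of labelings has a convergent subsequence.

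### B. Graph construction

Let $\eta$ be a radial, radially nonincreasing probability density with $\eta(x)\le Ce^{-c|x|}$, and write $\eta_\sigma=\sigma^{-d}\eta(\cdot/\sigma)$. The weights are $w_{ij}=\eta_\sigma(X_i-X_j)$ for $i\ne j$, and $\mathbf L=\frac1n(\mathbf D-\mathbf W)$, where $\mathbf D$ is the degree matrix. The standard Gaussian gives the graph of [1]. The normalized indicator of a ball gives the $r$-neighborhood graph. Throughout,
$$\sigma\to0,\qquad n\sigma^d/\log n\to\infty.\tag{1}$$

The *symbol* of the graph is
$$a(t)=1-\hat\eta(te_1)=\int\eta(y)(1-\cos ty_1)\,dy.$$
It is real analytic, comparable to $\min(1,t^2)$, and tends to $1$ at infinity. For the Gaussian, $a(t)=1-e^{-t^2/2}$.

### C. Spectral energies

A *filter* is a bounded, nondecreasing, left-continuous function $\phi$ on $[0,\infty)$ with $0\le\phi(\lambda)\le C\lambda$. We apply it at a frequency scale $\theta_n>0$ satisfying
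$$\theta_n\to\theta\in[0,\infty),\qquad \ell:=\sigma/\sqrt{\theta_n}\to0,\tag{2}$$
and define
$$F_n(\mathbf f)=\frac1{n\ell}\,\mathbf f^T\phi(\mathbf L/\theta_n)\mathbf f.$$
The filter $1_{(1,\infty)}$ measures the energy above the cutoff $\theta_n$. The choice $\theta_n=1$, $\phi(\lambda)=\lambda^m$ gives the numerator of $\omega_m^m$. It is covered because $\|\mathbf L\|$ is eventually bounded by a constant, by (6) below, so $\lambda^m$ can be truncated.

### D. Focus of this paper

We compare $F_n(\mathbf 1_S)$ with $F_n(\mathbf f_n)$ for arbitrary $\mathbf f_n\to1_S$. Put
$$a_\theta(t)=a(\sqrt\theta\,t)/\theta\quad(\theta>0),\qquad a_0(t)=\tfrac12a''(0)t^2,\qquad \underline a_\theta(t)=\inf_{s\ge t}a_\theta(s).$$
The answer involves two costs per unit of boundary area at density $q$:
$$\tau(q)=\frac q\pi\int_0^\infty\phi\big(qa_\theta(t)\big)\frac{dt}{t^2},\qquad \underline\tau(q)=\frac q\pi\int_0^\infty\phi\big(q\underline a_\theta(t)\big)\frac{dt}{t^2}.$$
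Both are at most $Cq$ for $q\le\|p\|_\infty$. They coincide when $a_\theta$ is nondecreasing. This holds for the Gaussian kernel at every $\theta$, and for every kernel at $\theta=0$.

## III. Related work and connections

| Work | Energy | Signals | Type of limit |
|---|---|---|---|
| Anis et al. [1] | $\mathbf L^m$ | one smooth class | pointwise, $n\sigma^{md+1}\to\infty$ |
| García Trillos, Slepčev [3] | graph cut | all labelings | variational |
| Laux, Lelmi [4] | heat filter | all labelings | variational, two successive limits |
| Dunlop et al. [5]; Weihs, Thorpe [6] | powers of $\mathbf L$ | real-valued | variational, Sobolev scaling |
| This work | any monotone filter | all labelings | variational, jointly under (1), (2) |

### A. Classification setting

The lower bounds in [3], [4], and in the continuum theories [7], [8], use nonnegative interaction weights. A general filter does not provide these. Laux and Lelmi [4] ask whether their two limits can be taken together. With $\phi(\lambda)=1-e^{-\lambda}$, our theorems give such a joint limit, although for the unnormalized Laplacian on $\mathbb R^d$ and not in their manifold setting.

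For a fixed set in $\mathbb R^d$, Fourier tails are known to recover the perimeter [9], [10]; Lemma 5 is a version of this fact. That binary functions must have heavy Fourier tails, up to constants, is a principle due to Bourgain [11] and to Kindler, Kirshner and O'Donnell [12]. Lemma 4(a) is a Euclidean analogue of the argument in [12]. A different extremal question, whether an interval has the most concentrated spectrum among sets of given measure, is studied in [13], [14].

Our passage from vectors to functions follows the transportation method of [3], in the cell-by-cell form of [15]. Localization by commutators and slicing are standard tools.

### B. Regression setting

The works [5], [6] normalize $\mathbf f^T\mathbf L^m\mathbf f$ by $n\sigma^{2m}$ and obtain Sobolev seminorms. For $m\ge1$ these are infinite on nonconstant indicators, so they do not compare binary labelings.

## IV. Main results and discussion

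### A. Optimality of the true labels

**Theorem 1.** *Almost surely, the following holds for every filter, every scale (2), and every sequence or subsequence of labelings $\mathbf f_n\to u$. Suppose $\liminf F_n(\mathbf f_n)<\infty$. Then on the open set $\Omega=\{\underline\tau(p)>0\}$, $u$ is the indicator of a set $S$ of locally finite perimeter in $\Omega$, and*
$$\liminf F_n(\mathbf f_n)\ge\int_{\partial S\cap\Omega}\underline\tau(p).$$

**Theorem 2.** *For every filter and every admissible $S$,*
$$F_n(\mathbf 1_S)\to\int_{\partial S}\tau(p)\quad\text{in probability.}$$

When $\tau=\underline\tau$, these give the two halves of a $\Gamma$-convergence statement. Consider the Gaussian graph, with orthonormal eigenpairs $(\lambda_j,\mathbf u_j)$, and any $\mathbf f_n\to1_S$ with $S$ admissible. For every fixed $\theta>0$,
$$\liminf\frac1{n\sigma}\sum_{\lambda_j>\theta}(\mathbf u_j^T\mathbf f_n)^2\ \ge\ \frac1\pi\int_{\partial S\cap\{p>\theta\}}\frac{p}{\sqrt{2\log\frac p{p-\theta}}}.\tag{3}$$
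For $\sigma^2\ll\theta_n\ll1$,
$$\liminf\frac{\sqrt{\theta_n}}{n\sigma}\sum_{\lambda_j>\theta_n}(\mathbf u_j^T\mathbf f_n)^2\ \ge\ \frac1{\pi\sqrt2}\int_{\partial S}p^{3/2}.$$
The single labeling $\mathbf 1_S$ attains all these bounds. The right side of (3) vanishes exactly when $\theta\ge\operatorname{ess\,sup}_{\partial S}p$, the threshold found in [1].

The condition $\theta_n\gg\sigma^2$ cannot be dropped. If $\ell$ stays bounded below, then $F_n\le\|\phi\|_\infty/\ell$ is bounded uniformly over all labelings and cannot control a perimeter.

The constant $1/\pi$ comes from the following inequality.

**Lemma 1.** *Let $g:\mathbb R\to\mathbb R$ be bounded and continuous, with distributional Fourier transform supported in $[-1,1]$. If $g$ has a real zero, then*
$$\int_{\mathbb R}(1-|g|)^2\ge\frac4\pi .$$
*Equality holds exactly for the translates of $\pm\frac2\pi\int_0^x\frac{\sin t}t\,dt$.*

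### B. Consistency of the minimizers

Attach a bounded cost $c_i$ to each node, with $(X_i,c_i)$ i.i.d., and let $c(x)=\mathbb E[c_i\mid X_i=x]$. For example, take $c_i=\alpha(1-2y_i)$ at nodes with an observed label $y_i$ and $c_i=0$ elsewhere. Up to a constant, this charges $\alpha$ for each disagreement.

**Corollary 1.** *Suppose $\tau(q)=\underline\tau(q)>0$ for all $q>0$. Let $\mathbf f_n$ minimize*
$$G_n(\mathbf f)=F_n(\mathbf f)+\frac1n\sum_ic_if_i$$
*over all labelings. For sets of locally finite perimeter in $\{p>0\}$, let*
$$G(S)=\int_{\partial S}\tau(p)+\int_Scp.$$
*Then $G$ attains its minimum, and $G_n(\mathbf f_n)\to\min G$ in probability. If the minimizer $S$ is unique up to $p$-null sets, the fraction of nodes where $\mathbf f_n\ne\mathbf 1_S$ tends to zero in probability.*

This covers every power of $\mathbf L$ on Gaussian graphs. It also covers sharp cutoffs $\sigma^2\ll\theta_n\ll1$ for every kernel.

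### C. Kernels for which label noise helps

For $\theta_n=1$ and $\phi(\lambda)=\lambda^m$, we have $\tau(q)=\kappa_mq^{m+1}$ and $\underline\tau(q)=\underline\kappa_mq^{m+1}$, where
$$\kappa_m=\frac1\pi\int_0^\infty\frac{a^m}{t^2}\,dt,\qquad \underline\kappa_m=\frac1\pi\int_0^\infty\frac{\underline a_1^m}{t^2}\,dt.$$
For the Gaussian, a binomial expansion shows that $\kappa_m$ is the constant $t(m)/\sqrt{2\pi}$ of [1]. In general, since $a(t)t^{-2}$ is integrable,
$$\kappa_m^{1/m}\to\sup a,\qquad \underline\kappa_m^{1/m}\to1.\tag{4}$$

Let $K$ be a radial Schwartz probability density whose Fourier transform is supported in a ball on which $\hat\eta\ge0$. The normalized square of the inverse transform of a small radial bump is an example. Write $\hat K(t)$ for the value of $\hat K$ at $|\xi|=t$.

**Theorem 3.** *Let $S$ be admissible. Let $Z_i$ be independent with density $K$, independent of the data, and put $f_{n,i}=1_S(X_i+\sigma Z_i)$. Then $\mathbf f_n\to1_S$ almost surely. For every integer $m\ge1$,*
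$$\frac1{n\sigma}\,\mathbb E_Z\big[\mathbf f_n^T\mathbf L^m\mathbf f_n\big]\to\kappa_m'\int_{\partial S}p^{m+1}\quad\text{in probability,}$$
*where*
$$\kappa_m'=\frac1\pi\int_0^\infty\big(a^m\hat K^2+1-\hat K^2\big)\frac{dt}{t^2}\le\kappa_1'.$$

Suppose $\hat\eta$ is negative somewhere, as it is for the $r$-neighborhood graph. Then $\sup a>1$, so $\kappa_m$ grows exponentially while $\kappa_m'$ stays bounded. Thus $\underline\tau$ cannot be replaced by $\tau$ in Theorem 1. By Theorem 1 and (4), no labelings converging to $1_S$ achieve a better exponential rate than these noisy ones.

## V. Proofs

We first compare the graph filter, locally and uniformly over labelings, with a Fourier multiplier. We then bound Fourier tails of binary functions by restricting them to lines, where Lemma 1 applies.

### A. Notation and regularity of the sample

Write $\langle\mathbf g,\mathbf h\rangle_n=\frac1n\mathbf g^T\mathbf h$, and let $\|\cdot\|$ denote the $L^2$ norm or an operator norm. Put
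$$\mathbf H=\mathbf L/\theta_n,\qquad \beta(\lambda)=\lambda/(1+\lambda),\qquad \mathbf A=\beta(\mathbf H).$$
A function $\zeta$ acts on vectors as the diagonal matrix with entries $\zeta_i=\zeta(X_i)$. Let $\Lambda$ be the Fourier multiplier $|\xi|$, and set
$$N(v)=\|\min(1,\ell\Lambda)v\|,\qquad T_k(v)=\|1_{(k,\infty)}(\Lambda)v\|^2,\qquad \Delta_yv=v(\cdot+y)-v.$$
Constants $C$ do not depend on $n$, on the cutoff function $\zeta$, or on its support. Constants $C_\zeta$ may depend on all fixed data.

A *smooth step* is a smooth nondecreasing function $\psi$ on $[0,\infty)$ that vanishes near $0$ and is constant near infinity. For $\phi=\psi^2$ we have $F_n(\mathbf f)=\ell^{-1}\|\psi(\mathbf H)\mathbf f\|_n^2$. Every filter is the increasing limit of squares of smooth steps. Indeed, extend $\phi$ by zero to the negative axis, take a smooth probability density $\varrho$ supported in $[1,2]$, and put
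$$\psi_j(\lambda)=\int\varrho(s)\sqrt{\phi(\min(\lambda-s/j,\,j))}\,ds.\tag{5}$$

Choose $r_n=o(\sigma)$ with $nr_n^d/\log n\to\infty$. Tile $\mathbb R^d$ by cubes $Q$ of side $r_n$, and let $n_Q$ count the sample points in $Q$. Almost surely:

- $\max_Qn_Q\le Cnr_n^d$ for all large $n$;
- $n_Q/(n\int_Qp)\to1$ uniformly over the cubes meeting any fixed compact subset of $\{p>0\}$.

Both follow from Chernoff's bound and the Borel–Cantelli lemma. For the first, take a union bound over $i$ after conditioning on $X_i$. The second involves only $O(n)$ cubes. We work on this event and take $n$ large. The first property gives
$$\max_i\frac1n\sum_jw_{ij}\le C,\qquad \max_i\frac1n\sum_jw_{ij}|X_i-X_j|^2\le C\sigma^2.\tag{6}$$

Split each occupied cube into $n_Q$ pieces $V_i$ of equal volume, one for each $X_i\in Q$. Put
$$\tilde g=\sum_ig_i1_{V_i},\qquad \rho=\sum_i\frac{1_{V_i}}{n|V_i|}.$$
Then $\|\mathbf g\|_n^2=\int\rho\tilde g^2$, and $\rho\to p$ locally uniformly on $\{p>0\}$. If $\mathbf f_n\to u$, then $\tilde f_n\to u$ weakly-$*$ on $\{p>0\}$.

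### B. Comparison with a Fourier multiplier

**Lemma 2.** *If $\zeta$ is Lipschitz and $\Psi$ is smooth on $[0,1]$, then $\|[\zeta,\Psi(\mathbf A)]\|\le C_\zeta\ell$.*

*Proof.* We have $\langle\mathbf h,\mathbf H\mathbf z\rangle_n=\frac1{2n^2\theta_n}\sum w_{ij}(h_i-h_j)(z_i-z_j)$, and
$$(\zeta_ih_i-\zeta_jh_j)(z_i-z_j)-(h_i-h_j)(\zeta_iz_i-\zeta_jz_j)=(\zeta_i-\zeta_j)\big[h_j(z_i-z_j)-z_j(h_i-h_j)\big].\tag{7}$$
Cauchy–Schwarz and (6) give
$$|\langle\mathbf h,[\zeta,\mathbf H]\mathbf z\rangle_n|\le C_\zeta\ell\,\|(1+\mathbf H)^{1/2}\mathbf h\|_n\|(1+\mathbf H)^{1/2}\mathbf z\|_n.$$
Hence $[\zeta,\mathbf A]=(1+\mathbf H)^{-1}[\zeta,\mathbf H](1+\mathbf H)^{-1}$ has norm at most $C_\zeta\ell$. Extend $\Psi$ to a function in $C_c^\infty(\mathbb R)$, and use Fourier inversion with $\|[\zeta,e^{it\mathbf A}]\|\le|t|\,\|[\zeta,\mathbf A]\|$. ∎

The norms of interest have size $\sqrt\ell$, so errors of order $\ell$ are negligible.

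**Lemma 3.** *Let $\psi$ be a smooth step, $q=p(x_0)>0$, and $\epsilon>0$. For every sufficiently small deterministic ball $B$ centered at $x_0$, every $\zeta\in C_c^\infty(B)$, all large $n$, and all $\mathbf f\in[0,1]^n$,*
$$\Big|\,\|\zeta\psi(\mathbf H)\mathbf f\|_n-\sqrt q\,\big\|\psi(qa_\theta(\ell\Lambda))(\zeta\tilde f)\big\|\,\Big|\le\epsilon N(\zeta\tilde f)+C_\zeta\ell.$$

*Proof.* Let $U$ be the union of the cubes meeting $B$, and let $I=\{i:X_i\in U\}$. For a small $\delta>0$, chosen below, take $B$ so small that eventually $|\rho-q|\le\delta$ on $U$. Put
$$\mathcal H=qa_{\theta_n}(\ell\Lambda),\qquad \mathcal A=\beta(\mathcal H),\qquad J\mathbf g=\sum_i\zeta_ig_i1_{V_i}.$$

*Step 1: quadratic forms.* Define
$$\mathcal E(v,z)=q\int v\,\mathcal Hz=\frac1{2\theta_n}\iint q^2\eta_\sigma(x-y)(v(x)-v(y))(z(x)-z(y))\,dx\,dy,$$
and write $\mathcal E(v)=\mathcal E(v,v)$. Define $\mathcal E'$ by replacing the kernel $q^2\eta_\sigma(x-y)$ on $V_i\times V_j$, for $i,j\in I$, with $\rho(x)\rho(y)\eta_\sigma(X_i-X_j)$.

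The kernels differ by at most $\sigma^{-d}\chi_n((x-y)/\sigma)$, where
$$\chi_n(y)=C\delta\eta(y)+C\sup_{|y'-y|\le2\sqrt d\,r_n/\sigma}|\eta(y')-\eta(y)|.$$
Since $\eta$ is continuous almost everywhere, dominated convergence gives $\int(1+|y|^2)\chi_n\le C\delta$ for large $n$. Cauchy–Schwarz, Plancherel's theorem and $a(t)\ge c\min(1,t^2)$ then give
$$|\mathcal E'(v,z)-\mathcal E(v,z)|\le C\delta\,\mathcal E(v)^{1/2}\mathcal E(z)^{1/2}.\tag{8}$$

*Step 2: resolvents.* We claim that for all $\mathbf g\in\mathbb R^n$,
$$\|J\mathbf A\mathbf g-\mathcal AJ\mathbf g\|\le C\delta\|\mathcal A^{1/2}J\mathbf g\|+C_\zeta\ell\|\mathbf g\|_n.\tag{9}$$
Let $\mathbf h=(1+\mathbf H)^{-1}\mathbf g$, so that $\|(1+\mathbf H)^{1/2}\mathbf h\|_n\le\|\mathbf g\|_n$. For $z\in L^2$, let $z_i$ be its mean on $V_i$, and put $\|z\|_*^2=\mathcal E(z)+q\|z\|^2$.

Pairs with one point within $\sqrt d\,r_n$ of $\operatorname{supp}\zeta$ and the other outside $U$ have weights exponentially small in $1/\sigma$. So, up to errors $C_\zeta\ell\|\mathbf g\|_n\|z\|$,
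$$\mathcal E'(J\mathbf h,z)=\frac1{2n^2\theta_n}\sum_{i,j\in I}w_{ij}(\zeta_ih_i-\zeta_jh_j)(z_i-z_j),$$
$$\int\rho\,J(\mathbf g-\mathbf h)\,z=\frac1{2n^2\theta_n}\sum_{i,j\in I}w_{ij}(h_i-h_j)(\zeta_iz_i-\zeta_jz_j).$$
The second identity uses $\mathbf g-\mathbf h=\mathbf H\mathbf h$. By Jensen's inequality, $\frac1{2n^2\theta_n}\sum_{i,j\in I}w_{ij}(z_i-z_j)^2\le\mathcal E'(z)$. Hence (6), (7) and (8) bound the difference of the two expressions by $C_\zeta\ell\|\mathbf g\|_n\|z\|_*$.

Now let $\bar h=(1+\mathcal H)^{-1}J\mathbf g$ and choose $z=J\mathbf h-\bar h$. The equation for $\bar h$ gives
$$\|z\|_*^2=\mathcal E(J\mathbf h,z)-q\int J(\mathbf g-\mathbf h)\,z.$$
Replacing $\mathcal E$ by $\mathcal E'$ and $q$ by $\rho$, we obtain
$$\|z\|_*\le C\delta\big(\mathcal E(J\mathbf h)+q\|J\mathbf g-J\mathbf h\|^2\big)^{1/2}+C_\zeta\ell\|\mathbf g\|_n.$$
The square root is at most
$$\big(\mathcal E(\bar h)+q\|J\mathbf g-\bar h\|^2\big)^{1/2}+\|z\|_*=\sqrt q\,\|\mathcal A^{1/2}J\mathbf g\|+\|z\|_*.$$
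For small $\delta$ the last term can be absorbed. Since $z=\mathcal AJ\mathbf g-J\mathbf A\mathbf g$, this proves (9).

*Step 3: the filter.* Both $\mathbf A$ and $\mathcal A$ are contractions. By induction from (9), every polynomial $\Pi$ with $\Pi(0)=0$ satisfies
$$\|J\Pi(\mathbf A)\mathbf f-\Pi(\mathcal A)J\mathbf f\|\le C_\Pi\delta\|\mathcal A^{1/2}J\mathbf f\|+C_\zeta\ell.$$
Write $\psi=\Psi\circ\beta$, with $\Psi$ smooth on $[0,1]$. Given $\epsilon'>0$, approximate $\Psi(b)/b$ by a polynomial to write $\Psi(b)=\Pi(b)+b\Phi(b)$, with $\Phi$ smooth and $|\Phi|\le\epsilon'$. Lemma 2 and (9) give
$$\|\zeta\Phi(\mathbf A)\mathbf A\mathbf f\|_n\le\epsilon'\|\zeta\mathbf A\mathbf f\|_n+C_\zeta\ell\le C\epsilon'\|\mathcal A^{1/2}J\mathbf f\|+C_\zeta\ell.$$
The spectral theorem gives the same bound for $\|\Phi(\mathcal A)\mathcal AJ\mathbf f\|$. It remains to use four facts:

- $\|\zeta\mathbf g\|_n=(\sqrt q+O(\delta))\|J\mathbf g\|$.
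- $\|J\mathbf f-\zeta\tilde f\|\le C_\zeta r_n$.
- $\|\mathcal A^{1/2}v\|\le CN(v)$.
- $|\psi(qa_{\theta_n}(t))-\psi(qa_\theta(t))|\le o(1)\min(1,t)$, since the difference tends to zero uniformly and vanishes on a fixed neighborhood of $0$.

Choosing first $\epsilon'$ and then $\delta$ small proves the lemma. ∎

### C. Fourier tails of binary functions

**Lemma 4.** *Let $0\le\zeta\in C_c^\infty(\mathbb R^d)$.*

*(a) For measurable $u:\mathbb R^d\to\{0,1\}$, $k\ge1$ and $|y|\le1/(2k)$,*
$$\|\Delta_y(\zeta u)\|^2\le64\,T_k(\zeta u)+C_\zeta k^{-2}.$$
*Consequently, for fixed $R>0$ and small $\ell$, $N(\zeta u)^2\le C_RT_{R/\ell}(\zeta u)+C_\zeta\ell^2$.*

*(b) Let $u_n:\mathbb R^d\to\{0,1\}$ converge weakly-$*$ to $u$ on $\{\zeta>0\}$. Suppose $k_n\to\infty$ and $E:=\liminf k_nT_{k_n}(\zeta u_n)<\infty$. Then on $\{\zeta>0\}$, $u$ is $\{0,1\}$-valued and locally of bounded variation. For every unit vector $e$,*
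$$\frac1\pi\int\zeta^2\,d|\partial_eu|\le E.$$

*Proof.* (a) A binary function satisfies $|\Delta_yu|\le|\Delta_y^2u|$ pointwise, because it cannot increase twice in a row or decrease twice in a row. For $v=\zeta u$ this gives
$$\|\Delta_yv\|^2\le2\|\Delta_y^2v\|^2+C_\zeta|y|^2.$$
On $|\xi|\le k$ we have $|e^{i\xi\cdot y}-1|\le\frac12$, so $\|\Delta_y^2v\|^2\le\frac14\|\Delta_yv\|^2+16T_k(v)$. The first claim follows. For the second, take $k=R/\ell$ and average over $|y|\le1/(2k)$.

(b) Pass to a subsequence attaining the lower limit. Split a small translation $z$ into at most $2k_n|z|+1$ steps of length at most $1/(2k_n)$. Since $|\Delta_yu_n|=|\Delta_yu_n|^2$, part (a) bounds the integral of $|\Delta_zu_n|$ over any compact subset of $\{\zeta>0\}$ by a constant times $|z|+1/k_n$. By the Kolmogorov–Riesz theorem, a further subsequence converges almost everywhere on $\{\zeta>0\}$. In particular $u$ is binary there.

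Suppose first that $d=1$. Let $g_n$ be the projection of $\zeta u_n$ onto the frequencies $[-k_n,k_n]$, so that $g_n\to\zeta u$ in $L^2$. Call $x$ a *transition* if $b:=\zeta(x)>0$ and $u$ is not almost everywhere constant on any neighborhood of $x$. At a transition, the intermediate value theorem gives points $x_n\to x$ with $g_n(x_n)=b/2$.

The functions $g_n(x_n+\cdot/k_n)$ have spectrum in $[-1,1]$. Each is the sum of a function bounded by $\|\zeta\|_\infty$ and a function of squared $L^2$ norm $k_nT_{k_n}(\zeta u_n)$. Convolving with a Schwartz function whose transform is $1$ near $[-1,1]$ shows that they and their derivatives are uniformly bounded. A subsequence therefore converges locally uniformly to a bounded $g$ with spectrum in $[-1,1]$ and $g(0)=b/2$.

For any neighborhood $V$ of $x$, Fatou's lemma and Lemma 1, applied to $2g/b-1$, give
$$\liminf k_n\int_V(g_n-\zeta u_n)^2\ge\int_{\mathbb R}\operatorname{dist}(g,\{0,b\})^2\ge\frac{b^2}\pi.$$
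Apply this to any finite set of transitions, using disjoint neighborhoods. The sum of $\zeta(x)^2$ over all transitions is then at most $\pi E$. So the transitions are locally finite in $\{\zeta>0\}$, $u$ is constant between them, and the claim follows.

For general $d$, the region $|\xi|>k$ contains $|\xi\cdot e|>k$. Hence $T_k(v)$ is at least the integral, over lines parallel to $e$, of the one-dimensional tails of the restrictions of $v$. Apply Fatou's lemma and the one-dimensional result on almost every line.

On an open set, the variation in direction $e$ equals the integral of the variations on these lines [16, Theorem 3.103]. Applying this to the sets $\{\zeta^2>t\}$ and integrating in $t$ proves the inequality. Taking $e$ along each axis gives locally bounded variation. ∎

### D. Proof of Theorem 1

By (5) and monotone convergence, we may assume $\phi=\psi^2$ for a smooth step $\psi$. Then $\underline\tau$ is continuous. Pass to a subsequence that attains the lower limit and along which the measures
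$$\frac1{n\ell}\sum_i(\psi(\mathbf H)\mathbf f_n)_i^2\,\delta_{X_i}$$
converge vaguely to a measure $\mu$. Its mass is at most $\lim F_n(\mathbf f_n)$.

Fix $x_0\in\Omega$, and put $q=p(x_0)$ and $b(t)=\psi(q\underline a_\theta(t))^2$. The function $b$ is continuous, nondecreasing, zero near $0$, and not identically zero. Take $\epsilon$, $B$ and $\zeta\ge0$ as in Lemma 3, and set
$$Y_n^2=q\big\|\psi(qa_\theta(\ell\Lambda))(\zeta\tilde f_n)\big\|^2\ \ge\ q\int_0^\infty T_{R/\ell}(\zeta\tilde f_n)\,db(R).\tag{10}$$

In particular, $Y_n^2\ge cT_{R_0/\ell}(\zeta\tilde f_n)$ for some $c,R_0>0$ independent of $\epsilon$ and $\zeta$. Lemma 4(a) gives $N(\zeta\tilde f_n)\le CY_n+C_\zeta\ell$. The error in Lemma 3 can therefore be absorbed, and for small $\epsilon$,
$$\int\zeta^2\,d\mu\ge(1-C\epsilon)^2\limsup\ell^{-1}Y_n^2.$$

Lemma 4(b) now shows that $u$ is binary and locally of bounded variation in $B$. Combining it with (10) and Fatou's lemma,
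$$\liminf\ell^{-1}Y_n^2\ge\frac q\pi\int_0^\infty\frac{db(R)}R\int\zeta^2\,d|\partial_eu|=\underline\tau(q)\int\zeta^2\,d|\partial_eu|.$$
Since $\zeta$ is arbitrary, $\mu\ge(1-C\epsilon)^2\underline\tau(q)|\partial_eu|$ on $B$. Taking a countable dense set of directions replaces $|\partial_eu|$ by $|\nabla u|$.

Finally, $x_0$ and $\epsilon$ are arbitrary and $\underline\tau(p)$ is continuous. Hence $\mu\ge\underline\tau(p)|\nabla u|$ on $\Omega$. ∎

### E. Proof of Theorem 2

We use two standard facts about translations. If $\gamma$ is continuous and $0\le\gamma\le Cp$, then
$$\int\gamma(x)|1_S(x+y)-1_S(x+y')|\,dx\le|y-y'|(1+|y|+|y'|)^d\,\mathcal P(\gamma),\tag{11}$$
$$\lim_{t\downarrow0}\frac1t\int\gamma(x)|1_S(x+ty)-1_S(x+ty')|\,dx=\int_{\partial S}\gamma\,|(y-y')\cdot\nu|.\tag{12}$$
Integrating the derivative of $1_S$ along the segment gives (11) and, by dominated convergence, the upper bound in (12). Lower semicontinuity of total variation gives the lower bound.

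**Lemma 5.** *Let $v=\zeta1_S$ with $\zeta\in C_c^\infty(\{p>0\})$. Let $b$ be continuous on $[0,\infty)$, zero near $0$, and have a finite limit at infinity. Then*
$$\frac1\ell\int v\,b(\ell\Lambda)v\to\frac1\pi\int_0^\infty\frac{b(t)}{t^2}\,dt\int_{\partial S}\zeta^2,\qquad \limsup\frac{N(v)^2}\ell\le2\int_{\partial S}\zeta^2.$$

*Proof.* By (12),
$$\frac1\ell\|\Delta_{\ell y}v\|^2\to\int_{\partial S}\zeta^2|y\cdot\nu|=\frac1\pi\int_{\partial S}\zeta^2\int_0^\infty2\big(1-\cos(t\nu\cdot y)\big)\frac{dt}{t^2},$$
and the left side is at most $C_\zeta|y|$. Integrate against Schwartz functions of $y$. This proves the first formula whenever $b(0)=0$ and $b(|\xi|)$ is a constant plus a Schwartz function.

That class contains $1-e^{-t^2}\ge\frac12\min(1,t^2)$, which gives the second claim. Any $b$ in the statement lies within $\epsilon(1-e^{-t^2})$ of a member of the class, which gives the first. ∎

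**Lemma 6.** *For Lipschitz $\zeta:\mathbb R^d\to[0,1]$,*
$$\limsup\ell^{-1}\,\mathbb E\langle\zeta\mathbf 1_S,\mathbf A\zeta\mathbf 1_S\rangle_n\le C\,\mathcal P(\zeta^2p),$$
*where $C$ depends only on $p$, $\eta$ and $d$.*

*Proof.* For all vectors $\mathbf v$ and $\mathbf g$,
$$\langle\mathbf v,\mathbf A\mathbf v\rangle_n\le\|\mathbf v-\mathbf g\|_n^2+\langle\mathbf g,\mathbf H\mathbf g\rangle_n.$$
Take $\mathbf v=\zeta\mathbf 1_S$, and let $\mathbf g$ sample $\zeta h$, where $h=1_S*M_\ell$ for a standard mollifier $M$. By (11), the first term has expectation at most $C\ell\mathcal P(\zeta^2p)$.

Since $|\nabla h|^2\le C\ell^{-1}M_\ell*|\nabla1_S|$,
$$\int\zeta^2p\,|\Delta_{\sigma y}h|^2\le C\sigma^2\ell^{-1}|y|^2(1+|y|)^d\,\mathcal P(\zeta^2p).$$
Integrate against $\eta(y)/\theta_n$ and use $\sigma^2/\theta_n=\ell^2$. The second term thus has expectation at most $C\ell\mathcal P(\zeta^2p)+C_\zeta\ell^2$, where the last summand accounts for the variation of $\zeta$. ∎

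*Proof of Theorem 2.* Write $s=1_S$, and let $\tilde s$ be the step function built from its samples. Let $B$ be a ball with closure in $\{p>0\}$, and let $s_Q$ be the mean of $s$ on $Q$. For cubes meeting $B$,
$$\int_Q|\tilde s-s|^2\le\frac{C_B}n\sum_{X_i\in Q}|s(X_i)-s_Q|^2+2\int_Q|s-s_Q|^2.$$
The right side has expectation at most $C_B|Q|^{-1}\iint_{Q\times Q}|s(x)-s(y)|$. By (11), these bounds sum to $O(r_n)=o(\ell)$. Therefore
$$\ell^{-1}\int_B|\tilde s-s|^2\to0\quad\text{in probability.}\tag{13}$$

First let $\phi=\psi^2$ for a smooth step, and fix $\delta,\epsilon>0$. Cover the compact set $\{p\ge\delta\}$ by finitely many balls $B_j$ from Lemma 3. Take them inside $\{p>\delta/2\}$ and so small that $\tau(p)$ oscillates by at most $\epsilon$ on each. Choose $\zeta_j\in C_c^\infty(B_j)$, and a smooth $\zeta_0\ge0$ vanishing on $\{p\ge\delta\}$, with $\sum_{j\ge0}\zeta_j^2=1$. Then
$$F_n(\mathbf 1_S)=\sum_{j\ge0}\ell^{-1}\|\zeta_j\psi(\mathbf H)\mathbf 1_S\|_n^2.$$

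By Lemma 3, (13) and Lemma 5, the sum over $j\ge1$ differs from $\int_{\partial S}(1-\zeta_0^2)\tau(p)$ by at most
$$C\epsilon\int_{\partial S\cap\{p>\delta/2\}}1+o_P(1),$$
with $C$ independent of $\epsilon$.

For $j=0$, use Lemma 2, the bound $\psi^2\le C\beta$, and Lemma 6. Up to $o(1)$, this term is bounded by a variable of expectation at most $C\mathcal P(\zeta_0^2p)+o(1)$. Also $\int_{\partial S}\zeta_0^2\tau(p)\le C\mathcal P(\zeta_0^2p)$, and
$$\mathcal P(\zeta_0^2p)\le\int_{\partial S}\min(\delta,p^*)\to0\quad\text{as }\delta\to0.$$
Letting $\epsilon\to0$ and then $\delta\to0$ proves the theorem for $\phi=\psi^2$.

For a general filter, (5) gives the lower bound. For the upper bound, use
$$\phi(\lambda)\le C\delta\,\beta(\lambda/\delta)+\phi(\lambda)1_{(\delta,\infty)}(\lambda).$$
Apply Lemma 6 with $\zeta=1$ and scale $\delta\theta_n$. In the limit, the first term contributes at most $C\sqrt\delta$ in expectation.

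The second term is majorized by uniformly bounded squares of smooth steps that vanish on $[0,\delta/2]$ and converge to it outside a countable set. Since $a_\theta$ is analytic and nonconstant, preimages of countable sets under $a_\theta$ are null. By dominated convergence, the limiting energies of these majorants tend to at most $\int_{\partial S}\tau(p)$. Let $\delta\to0$. ∎

### F. Proof of Corollary 1

If $\mathbf f_n\to1_S$ and $g$ is continuous with values in $[0,1]$, then
$$\frac1n\sum_i|f_{n,i}-g(X_i)|\to\int|1_S-g|\,p,\tag{14}$$
because $|f-g|=f(1-g)+(1-f)g$ for binary $f$. Apply the strong law to $c_ig(X_i)$ for a countable family of such $g$, dense in the $L^1(p)$ metric. It follows that, almost surely, $\frac1n\sum c_if_{n,i}\to\int_Scp$ whenever $\mathbf f_n\to1_S$.

The minimizers satisfy $G_n(\mathbf f_n)\le G_n(\mathbf 0)=0$, so $F_n(\mathbf f_n)$ is bounded. By Theorem 1, every cluster point is an indicator $1_S$, and $G(S)\le\liminf G_n(\mathbf f_n)$ along the corresponding subsequence.

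Conversely, $G_n(\mathbf f_n)\le G_n(\mathbf 1_S)\to G(S)$ in probability for admissible $S$. Such sets suffice to compute $\inf G$. Indeed, if $G(S)<\infty$, then $S\cap B_R\cap\{p>t\}$ is admissible for almost every $t>0$, where $B_R$ is the ball of radius $R$ about the origin. Its boundary cost exceeds that of $S$ by at most
$$C\int_{\partial B_R}p+Ct\operatorname{Per}(\{p>t\};B_{R+1}).$$
The first term tends to zero along some sequence $R\to\infty$, since $p$ is integrable. For fixed $R$, the second tends to zero along some sequence $t\to0$, since the perimeter is integrable in $t$ by the coarea formula.

Thus $G_n(\mathbf f_n)\to\inf G$ in probability. Every subsequence has a further subsequence along which this holds almost surely, and there all cluster points minimize $G$. If the minimizer is unique, apply (14) to both $\mathbf f_n$ and $\mathbf 1_S$ to obtain the last claim. ∎

### G. Proof of Theorem 3

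Here $\ell=\sigma$. Put $s=1_S*K_\sigma$ and $s_i=s(X_i)$. Since $s\to1_S$ in $L^1(p)$, Hoeffding's inequality and Borel–Cantelli give $\mathbf f_n\to1_S$. Given the data, the labels are independent with means $s_i$, so
$$\mathbb E_Z\big[\mathbf f_n^T\mathbf L^m\mathbf f_n\big]=\mathbf s^T\mathbf L^m\mathbf s+\sum_is_i(1-s_i)(\mathbf L^m)_{ii}.$$

The proof of Theorem 2 applies to $\mathbf s$, for three reasons.

- Averaging (11) over $Z$ gives (13) for this $s$.
- It also gives $\mathbb E\|\zeta(\mathbf s-\mathbf 1_S)\|_n^2\le C\sigma\mathcal P(\zeta^2p)$, so Lemma 6 holds for $\mathbf s$ at all scales $\theta_n\le1$.
- For $\zeta\in C_c^\infty$, $\|\zeta s-K_\sigma*(\zeta1_S)\|\le C_\zeta\sigma$, so the function $b$ in Lemma 5 is multiplied by $\hat K^2$.

Hence, in probability,
$$\frac1{n\sigma}\mathbf s^T\mathbf L^m\mathbf s\to\frac1\pi\int_0^\infty\frac{a^m\hat K^2}{t^2}\,dt\int_{\partial S}p^{m+1}.$$

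For the second term, let $d_i=\mathbf L_{ii}$. Bernstein's concentration inequality and (1) give $\max_i|d_i-p(X_i)|\to0$. By (6), the squared Euclidean norm of $\mathbf L\mathbf e_i-d_i\mathbf e_i$ is at most $C/(n\sigma^d)$. Therefore $(\mathbf L^m)_{ii}=p(X_i)^m+o(1)$ uniformly in $i$.

With $Z,Z'$ independent of density $K$,
$$s(x)(1-s(x))=\tfrac12\,\mathbb E|1_S(x+\sigma Z)-1_S(x+\sigma Z')|.$$
By (11) and (12), the mean of $\frac1{n\sigma}\sum_is_i(1-s_i)p(X_i)^m$ tends to
$$\tfrac12\,\mathbb E|(Z-Z')\cdot e_1|\int_{\partial S}p^{m+1}=\frac1\pi\int_0^\infty\frac{1-\hat K^2}{t^2}\,dt\int_{\partial S}p^{m+1}.$$
Its variance is $O(1/(n\sigma))\to0$. The same computation with $m=0$ controls the $o(1)$ error. Adding the two limits gives $\kappa_m'$. Finally, $a\le1$ wherever $\hat K\ne0$, so $\kappa_m'\le\kappa_1'$. ∎

## VI. Discussions and future work

On Gaussian graphs, the boundary functional found in [1] for a fixed class is also the functional that an optimizer over all labelings sees, with the same constant. The underlying reason is that a sharp boundary is optimal at each cutoff separately. For kernels whose Fourier transform changes sign, the limit for a fixed class can be exponentially larger than the optimum.

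Two questions remain open. When $\theta>0$ and the symbol is not monotone, we have bounds on the optimal boundary cost and its exponential rate in $m$, but not its exact value. Also, our filters have a fixed shape, so the sharp constant is not established when $m$ grows with $n$.

## Appendix: Proof of Lemma 1

Assume $\mathcal I=\int(1-|g|)^2<\infty$, and put $M=\max(\|g\|_\infty,\frac43)$. The function $g$ is entire, and Bernstein's inequality [17, Ch. 11] gives $\|g^{(k)}\|_\infty\le M$ for all $k$. Hence $|g|\to1$ at $\pm\infty$, and $g$ has finitely many real zeros. We count them with multiplicity. If $z_1,\dots,z_k$ are among them, the remainder formula for polynomial interpolation gives
$$|g(x)|\le\frac M{k!}\prod_{j\le k}|x-z_j|.\tag{15}$$

*One zero.* After a translation and a change of sign, $\mathcal I=\|\operatorname{sgn}-g\|^2$. On $|\xi|>1$, the Fourier transform of $\operatorname{sgn}-g$ is $2/(i\xi)$. Therefore
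$$\mathcal I\ge\frac1{2\pi}\int_{|\xi|>1}\frac4{\xi^2}\,d\xi=\frac4\pi.$$
Equality holds exactly when that transform vanishes on $[-1,1]$, which means $g(x)=\frac2\pi\int_0^x\frac{\sin t}t\,dt$. We show that all other cases give strict inequality.

*Two separated zeros.* Suppose there are exactly two zeros, and translate them to $\pm b$, $b\ge0$. Up to a change of sign, $\operatorname{sgn}g=1-2\cdot1_{[-b,b]}$ almost everywhere. The same argument gives
$$\mathcal I\ge\frac{16}\pi h(b),\qquad h(b)=\int_1^\infty\frac{\sin^2b\xi}{\xi^2}\,d\xi.$$
For $\frac15\le b\le1$, we have $h(b)\ge\frac\pi2b-b^2>\frac14$. For $b>1$, rotating the contour to $1+i\mathbb R_+$ gives $\left|\int_1^\infty e^{2ib\xi}\xi^{-2}d\xi\right|\le\frac1{2b}$, so $h(b)\ge\frac12-\frac1{4b}>\frac14$. This settles $b\ge\frac15$.

*The cost of a large maximum.* If $M>\frac43$, then $|g|$ attains the value $M$ at some $x_0$, and $|g(x)|\ge M-\frac M2(x-x_0)^2$. Hence
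$$\int(|g|-1)_+^2\ge\frac{16}{15}(M-1)^2\sqrt{\frac{2(M-1)}M}\ge\frac34(M-1)^2.\tag{16}$$
This settles $M>3$. For $M\le3$, we show that both remaining cases satisfy
$$\int(1-|g|)_+^2\ge\frac{1.71}M.\tag{17}$$

*Two close zeros.* Let $b<\frac15$. By (15), $|g(x)|\le\frac M2\max(x^2,b^2)$. Thus
$$M\int(1-|g|)_+^2\ge M\int\Big(1-\frac M2x^2\Big)_+^2dx-2M^2b^3\ge\frac{16}{15}\sqrt{2M}-\frac{2M^2}{125}.$$
The right side increases on $[\frac43,3]$ and exceeds $1.71$ at $M=\frac43$.

*At least three zeros.* Select three of them, and let $0<t<1$. Suppose a component $(x_-,x_+)$ of $\{|g|<t\}$ contains $k\ge1$ of the selected zeros. Multiply the bounds (15) at its two endpoints, and use $(z-x_-)(x_+-z)\le(x_+-x_-)^2/4$. This gives
$$x_+-x_-\ge2(k!\,t/M)^{1/k}.$$
For $t\le t_0:=\sqrt2M/3$ and $k\in\{1,2,3\}$, the right side is at least $2kt/M$. Summing over components and using monotonicity in $t$, we get $|\{|g|<t\}|\ge6\min(t,t_0)/M$. Since $t_0>0.62$,
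$$\int(1-|g|)_+^2=\int_0^12(1-t)\,|\{|g|<t\}|\,dt\ge\frac2M\big(1-(1-t_0)_+^3\big)>\frac{1.71}M.$$

*Conclusion.* If $M=\frac43$, then (17) gives $\mathcal I\ge1.2825>4/\pi$. If $\frac43<M\le3$, add (16) and (17), and bound each convex term by its tangent at $M=\frac32$:
$$\mathcal I\ge1.71\Big(\frac43-\frac{4M}9\Big)+\frac{3M}4-\frac{15}{16}=1.3425-0.01M>\frac4\pi.\qquad∎$$
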